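# Statistical and Computational Resolution Limits of Binary Expansion Tests for Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary expansion tests look for dependence among the binary digits of probability integral transforms. These digits are unobserved when the marginal distributions are unknown, and this paper determines the cost. With known marginals, an interaction of strength $\varepsilon$ is detectable from order $\varepsilon^{-2}$ observations at any depth. With unknown marginals, every interaction of depth $K$ in two or more coordinates needs exactly order $\varepsilon^{-2}+2^K/\varepsilon$. One tuning-free rank test is minimax optimal at all depths. Unknown marginals also create a computational barrier, already for three variables and a fully specified copula. For the product of the $K$th digits of $d$ variables, a near-linear-time rank test succeeds with order $\varepsilon^{-2}+(2^{dK}/\varepsilon^2)^{2/(d+2)}$ observations. We prove by reduction that a polynomial-time rank test with a better exponent would break the conjectured threshold for noisy $d$-XOR. Finally, for every smooth positive copula density and every sample size, ranking loses at most a constant times the square root of the Fisher information in Kullback–Leibler divergence, and this order is sharp.

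## 1. Introduction

Whether two random vectors are independent does not depend on the scales of their coordinates. Many independence tests, from Hoeffding (1948) to Chatterjee (2021), therefore use only ranks. Classical theory shows that this is asymptotically free against local alternatives with a fixed score function (Hájek & Šidák, 1967). Hoff et al. (2014) compute the information in ranks for Gaussian copulas.

Less is known about dependence at fine scales. Minimax theory (Berrett et al., 2021; Albert et al., 2022) measures the cost of not knowing the alternative within a smoothness class. For sparse Gaussian copula mixtures, Arias-Castro et al. (2020) show that ranks attain the detection boundary in one regime and leave another open. Diakonikolas et al. (2015) prove lower bounds for order-based two-sample tests over composite classes.

Binary expansion tests make scale explicit. Zhang (2019) introduced the Max BET, which scans products of binary digits, and analysed its power with known marginals. Yang et al. (2026) treat random vectors. They express dependence through cross-covariances of digit products, evaluate weighted quadratic forms in these covariances by a fast kernel formula, and choose the weights from the data. Their statistics are defined through the true marginal distribution functions, and their theory concerns the null. Their goal, a test that is distribution-free, adaptive to resolution and fast, raises two questions. How deep into the expansion can a distribution-free test see? Can a fast test see equally deep?

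We answer both. For dependence of constant strength among the $K$th digits of $d$ variables, the deepest level detectable from $n$ observations is $\log_2 n+O(1)$. For polynomial-time rank tests it is asymptotically $(\frac12+\frac1d)\log_2 n$, assuming for $d\ge3$ that noisy XOR is hard. With known marginals there is no limit. A weighted quadratic statistic of the kind proposed by Yang et al. attains the polynomial-time limit. We know of no earlier computational barrier caused by unknown marginals alone.

Section 2 gives the tests and theorems, Section 3 compares the sample sizes, and Section 4 concludes. The proofs are in the Appendix.

## 2. Resolution Limits and Testing Procedures

We observe i.i.d. copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R^q$ with continuous univariate marginals, and test $H_0:X\perp Y$. Dependence within $X$ and within $Y$ is unrestricted. Put $d=p+q$. The positive constants $c,C,\varepsilon_0$ depend only on $d$, and $c,C$ may change from line to line.

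A test *detects* a set of copulas if, for all continuous marginals, it has level $1/4$ under $H_0$ and power at least $3/4$ on that set. A *rank test* uses only the $n\times d$ array of componentwise ranks.

### 2.1. Binary interactions

Let $P$ be the copula of $Z$, and let $\bar P$ be the product of its $X$- and $Y$-marginals. Write $A_k(u)=(-1)^{\lfloor 2^ku\rfloor}$ and $m=2^K$. An *interaction* is a function
$$w(u)=\prod_{r=1}^d\prod_{k\in I_r}A_k(u_r),\qquad I_r\subset\{1,\dots,K\}.$$
Its depth in coordinate $r$ is $\max I_r$. It is a *cross interaction* if it involves both $X$ and $Y$. The numbers $\theta(w)=\int w\,d(P-\bar P)$ are the cross-covariances studied by Yang et al. (2026).

Let $\mathcal P_K(\varepsilon)$ consist of the copulas whose density is constant on dyadic cubes of side $1/m$ and for which $\max_w|\theta(w)|\ge\varepsilon$. For these copulas, truncation at depth $K$ loses nothing. The simplest members have density $1+\varepsilon w$ for a cross interaction $w$. Let $P_{K,\varepsilon}$ be the one with $w=\prod_{r=1}^dA_K(u_r)$.

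A heuristic explains the results. The error of a rank, as an estimate of position, drifts by one cell of width $1/m$ over about $(n/m)^2$ consecutive ranks. Each coordinate thus hides about $N=m^2/n$ signs, and each observation is a noisy parity of $d$ of them. Detection should require $n\varepsilon^2\gtrsim N$, and fast detection $n\varepsilon^2\gtrsim N^{d/2}$.

### 2.2. An adaptive rank test

Split $3n$ observations into a pilot sample of size $n$ and pairs $(X_t,Y_t),(X'_t,Y'_t)$, $t\le n$. Let $Z^r_{(i)}$ be the pilot order statistics in coordinate $r$. The test searches over short descriptions of the error of the pilot ranks.

Fix $m\le n/16$ and put $\tau=\lfloor n/(16m)\rfloor$. A *code* $\kappa$ is a partition of $[0,1)$ into dyadic intervals of length at least $1/m$. Each interval is marked live or dead and carries an integer $z$, with $z=0$ on the first. The size $|\kappa|$ is the number of intervals plus the sum of the absolute jumps of $z$ between neighbours.

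The cell $\Gamma_j=[j/m,(j+1)/m)$ inherits a mark and a value $z(j)$. In coordinate $r$, a live cell receives the window
$$W_{r,j}=\big(Z^r_{(a_j)},Z^r_{(a_j+\tau)}\big],\qquad a_j=\lfloor jn/m\rfloor+\tau\{z(j)+4\}.$$
The code is *admissible* if, for live $j$, the ranges $(a_j,a_j+\tau]$ are disjoint and $1\le a_j\le n-\tau$. Given $w$ and one admissible code per coordinate, define $\psi$ on each box $\prod_rW_{r,j_r}$ as the value of $w$ on $\prod_r\Gamma_{j_r}$. Set $\psi=0$ elsewhere.

**Algorithm 1** (level $\alpha$).

1. For every $K$ with $2^K\le n/16$, every cross interaction $w$, and all admissible $\kappa_1,\dots,\kappa_d$, compute
$$\bar D=\frac1n\sum_{t=1}^n\{\psi(X_t,Y_t)-\psi(X_t,Y'_t)\}.$$
2. Reject if some choice gives $n\bar D^2>8\{(d+1)K+5\sum_r|\kappa_r|+\log(2/\alpha)\}$.

This is a rank test. Since $|\bar D|\le2$, the search is finite, although exponentially long.

**Theorem 2.1.** *Let $K\ge1$ and $0<\varepsilon\le\varepsilon_0$.*

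*(a) Algorithm 1 has level $\alpha$ for every $n$. With $\alpha=1/4$, it detects $\mathcal P_K(\varepsilon)$ whenever $n\ge C(K/\varepsilon^2+2^K/\varepsilon)$.*

*(b) Let $w$ be any cross interaction of depth $K$ in at least two coordinates. The smallest sample size at which some test, rank-based or not, detects the single copula $1+\varepsilon w$ is of order*
$$\frac1{\varepsilon^2}+\frac{2^K}{\varepsilon}.$$

*(c) The smallest sample size for $\mathcal P_K(\varepsilon)$ is of order $K/\varepsilon^2+2^K/\varepsilon$. With known marginals it is of order $K/\varepsilon^2$.*

The proof is in Appendices A.1–A.3.

### 2.3. A weighted quadratic test and the computational limit

Keep the same split. Let $\hat F_r(z)$ count the pilot values at most $z$ in coordinate $r$. Put $\ell=\min\{n,\lfloor c_1n^2/m^2\rfloor\}$ for a small $c_1=c_1(d)$. With orthonormal vectors $e_b$, $b\in\mathbb Z^d$, define
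$$\Phi(z)=\exp\Big(\frac{\mathrm i\pi m}{n}\sum_r\hat F_r(z_r)\Big)e_{b(z)},\qquad b(z)=\big(\lfloor\hat F_r(z_r)/\ell\rfloor\big)_{r\le d}.$$
Let $D_t=\Phi(X_t,Y_t)-\Phi(X_t,Y'_t)$, $k_{st}=\operatorname{Re}\langle D_s,D_t\rangle$ and $Q=\sum_{s\ne t}k_{st}$. Reject if
$$Q^2>\frac2\alpha\sum_{s\ne t}k_{st}^2.\tag{1}$$
This studentized $U$-statistic puts its weight near the frequency of the $K$th digit. Each $D_t$ has at most two nonzero entries, so sorting evaluates (1) in $O(n\log n)$ operations.

**Theorem 2.2.** *Test (1) has level $\alpha$. With $\alpha=1/4$, it detects $P_{K,\varepsilon}$ whenever*
$$n\ge C\big\{\varepsilon^{-2}+(2^{dK}/\varepsilon^2)^{2/(d+2)}\big\}.$$

For $d=2$ this matches Theorem 2.1(b). For $d\ge3$ a gap remains, which we tie to a standard problem.

In $\mathrm{XOR}_d(N,M,\eta)$ one sees $M$ independent uniform $d$-subsets of $[N]$, each with a label $y=\pm1$. Under the null the labels are fair. Under the alternative there is a uniform secret $x\in\{\pm1\}^N$, and each label has mean $\eta$ times the product of $x$ over its subset. To *solve* the problem is to distinguish these cases with error tending to zero.

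The **noisy XOR hypothesis** states that no polynomial-time algorithm does so along a sequence with $d\ge3$, $\eta\le1/2$, $M$ polynomial in $N$, and $M\eta^2\le N^{d/2-\delta}$ for a fixed $\delta>0$. For constant $\eta$ it originates with Feige (2002) and Alekhnovich (2003). Bresler & Harbuzova (2026) discuss vanishing $\eta$, where the dense case is tensor PCA.

**Theorem 2.3.** *Let $K\to\infty$, $\varepsilon\le\varepsilon_0$ and $2^K\le n\le2^{(2-\delta)K}$ for a fixed $\delta>0$. Suppose that a polynomial-time rank test detects $P_{K,\varepsilon}$ from $n$ observations. Then a polynomial-time algorithm solves $\mathrm{XOR}_d(N,M,4\varepsilon)$ with*
$$N\asymp\frac{4^K}{n\log n},\qquad M\le Cn\log n.$$

The proofs of these two theorems are in Appendices A.4 and A.5.

### 2.4. The information lost by ranking

In Theorem 2.1(b), unknown marginals multiply the sample size by $1+\varepsilon2^K$. This factor has a counterpart for every smooth copula. Let $f$ be a positive $C^1$ copula density on $[0,1]^d$, and define
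$$J_r=\int\frac{(\partial_rf)^2}{f},\qquad \Delta_n=n\int f\log f-\mathrm{KL}(\text{law of the ranks}\,\|\,\text{uniform}).$$

**Theorem 2.4.** *(a) For every $n$, and with an absolute constant $C$,*
$$0\le\Delta_n\le\sum_{r=1}^d\min\{J_r/4,\;C\sqrt{J_r}\}.$$

*(b) If $p=q=1$ and $H^2=\int(\sqrt f-1)^2>0$, a rank test detects $f$ from $C(1+\sqrt{J_1}+\sqrt{J_2})/H^2$ observations.*

*(c) The order $\sqrt{J_r}$ cannot be lowered in (a) or (b).*

The proof is in Appendix A.6. With known marginals, the sample size in (b) is of order $1/H^2$.

For $d=2$, part (a) says that a permutation sampled from $f$ has entropy $\log n!-n\int f\log f+O(1)$. Maga (2025) obtained the leading term $n\log n$ for all absolutely continuous copulas. The functional $\int f\log f$ is the large deviation rate in Kenyon et al. (2020).

## 3. Sample Size Comparison

Take $\varepsilon=\varepsilon_02^{-aK}$ with $0\le a<1$. The optimal sample size for $P_{K,\varepsilon}$ is $2^{(b+o(1))K}$, with $b$ as follows.

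| Setting | Exponent $b$ | $d=3$, $a=0$ |
|---|---|---|
| Known marginals | $2a$ | $0$ |
| Unknown marginals, any test | $1+a$ | $1$ |
| Polynomial-time rank test | $(2d+4a)/(d+2)$ | $6/5$ |

Only the lower bound in the last row, for $d\ge3$, uses the noisy XOR hypothesis. To derive it, suppose that $n=\lceil2^{bK}\rceil$ suffices for some $1\le b<(2d+4a)/(d+2)$. Theorem 2.3 then gives
$$N=2^{(2-b-o(1))K},\qquad M\eta^2\le2^{(b-2a+o(1))K}.$$
Since $b-2a<(2-b)d/2$, the hypothesis is violated. The gap between the last two rows is $(d-2)(1-a)/(d+2)$.

## 4. Conclusion

Unknown marginals make the sample size of binary expansion testing exponential in the depth. From three variables on, and under the noisy XOR hypothesis, a rank test cannot be both fast and statistically optimal. This applies to every polynomial-time rule for choosing kernels, weights or depths from the ranks.

Our sample size results keep $d$ fixed and $\varepsilon$ below a constant. The computational lower bound extends to $\mathcal P_K(\varepsilon)$, which contains $P_{K,\varepsilon}$, but we have matched it only for $P_{K,\varepsilon}$. The polynomial-time exponent for the whole class remains open.

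## A. Detailed Proofs of Theorems

Rank tests may be analysed on the copula scale. Let $O=(O_1,\dots,O_n)$ be uniform order statistics, with $O_0=0$ and $O_{n+1}=1$. We write $O_i=T_i/T_{n+1}$, where $T_i=E_1+\dots+E_i$ and the $E_i$ are independent standard exponentials. Then $O$ is independent of $T_{n+1}$. Put $S(t)=\#\{1\le i\le n:O_i\le t\}-nt$.

### A.1. Proof of Theorem 2.1(a)

**Step 1: Level.** For a code of size $s$ with $b$ intervals, there are at most $4^b$ partitions, $2^b$ markings, $2^b$ choices of jump signs and $2^s$ choices of jump sizes. Hence there are at most $2\cdot32^s$ codes of size $s$, and $\sum_\kappa e^{-5|\kappa|}\le1$.

Given the pilot, the summands of $\bar D$ are independent, lie in $[-2,2]$, and are centred under $H_0$. Hoeffding's inequality gives $\mathbb P(n\bar D^2>8x)\le2e^{-x}$. There are at most $2^{dK}$ interactions for each $K$, so a union bound gives level $\alpha$.

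For the power, assume $n\ge L(K/\varepsilon^2+m/\varepsilon)$, where $L$ is large and the constants below do not depend on $L$. Then
$$m/n\le\varepsilon/L,\qquad 1+m^2/n\le2n\varepsilon^2/L,\qquad\tau\ge n/(32m).$$
Fix $w$ with $|\theta(w)|\ge\varepsilon$.

**Step 2: A short code.** We use an adaptive partition in the manner of Birman & Solomyak (1967). Fix a coordinate, and let $\omega(I)$ be the oscillation of its pilot process $S$ on the closure of a dyadic interval $I$. Apply Doob's inequality to the martingale $S(t)/(1-t)$, $t\le1/2$, and use stationarity of increments. This gives
$$\mathbb E\,\omega(I)^4\le C(n|I|)^2\quad\text{when }n|I|\ge1.$$

Starting from $[0,1)$, bisect every interval with $\omega(I)>\tau$ and $|I|>1/m$. Mark a final interval dead if $\omega(I)>\tau$; such an interval is a single cell. Let $z$ be a nearest integer to $S/\tau$ at the left endpoint. The expected number of intervals is at most
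$$1+\sum_{l<K}2^l\min\Big\{1,\frac{Cm^4}{n^24^l}\Big\}\le C(1+m^2/n).$$
The jump after an interval is at most $2$ if it is live, and at most $2+(\omega(I)/\tau)^4$ if it is dead. Both $\sum_j(\omega(\Gamma_j)/\tau)^4$ and $\Omega=\sum_j(\omega(\Gamma_j)/\tau)^2$ have mean at most $Cm^2/n$. By Markov's inequality, with probability at least $0.9$,
$$|\kappa_r|\le Cn\varepsilon^2/L\quad\text{and}\quad\Omega_r/m\le C\varepsilon/L\qquad\text{for all }r.\tag{2}$$

**Step 3: Windows lie in their cells.** On the closure of a live cell, $|S-\tau z(j)|\le3\tau/2$. Let $n_j=jn/m+S(j/m)$ be the number of pilot points to its left. Then
$$a_j\ge n_j-1+\tfrac52\tau>n_j,\qquad a_j+\tau\le n_{j+1}-n/m+\tfrac{13}2\tau\le n_{j+1}.$$
So $W_{r,j}\subset\Gamma_j$, and the code is admissible.

Put $\xi_{r,j}=n|W_{r,j}|/\tau-1$. A window contains exactly $\tau$ pilot points, so $|\xi_{r,j}|\le\omega(\Gamma_j)/\tau\le1$. Both $\sum_j\xi_{r,j}^2$ and the number of dead cells are therefore at most $\Omega_r$.

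**Step 4: The mean of $\bar D$.** Let $\theta_{\mathbf j}$ be the integral of $w\,d(P-\bar P)$ over the cube $\prod_r\Gamma_{j_r}$. Since $P$ and $\bar P$ are uniform on each cube,
$$\mathbb E(\bar D\mid\text{pilot})=\Big(\frac{m\tau}n\Big)^d\sum_{\mathbf j\text{ live}}\theta_{\mathbf j}\prod_r(1+\xi_{r,j_r}).$$
The sum of $|\theta_{\mathbf j}|$ with one index fixed is at most $2/m$. Expanding the product shows that the displayed sum is within $C\sum_r\Omega_r/m$ of
$$\theta(w)+\sum_r\Lambda_r,\qquad\Lambda_r=\sum_{\mathbf j\text{ live}}\theta_{\mathbf j}\xi_{r,j_r}.$$

For any *fixed* tuple of admissible codes, $\Lambda_r=\sum_i\beta_i(nE_i/T_{n+1}-1)$ with deterministic $|\beta_i|\le2/(m\tau)\le64/n$. Bernstein's inequality for $\sum_i\beta_i(E_i-1)$ and for $T_{n+1}$ gives
$$\mathbb P\{|\Lambda_r|>\varepsilon/(4d)\}\le Ce^{-cn\varepsilon^2}.$$
At most $\exp(Cn\varepsilon^2/L)$ tuples satisfy the size bound in (2). For large $L$, with probability at least $0.95$, all of them have $\sum_r|\Lambda_r|\le\varepsilon/4$.

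On these events, the codes of Step 2 give $|\mathbb E(\bar D\mid\text{pilot})|\ge32^{-d}\varepsilon/2$. Then $|\bar D|\ge32^{-d}\varepsilon/4$ with probability at least $0.95$. The threshold is at most $Cn\varepsilon^2/L$, so the test rejects when $L$ is large. ∎

**Remark.** If $K$ and $w$ are given, restrict the search to them and delete $(d+1)K$ from the threshold. The same proof works for $n\ge L(\varepsilon^{-2}+m/\varepsilon)$.

### A.2. Two lemmas on ranks

The first lemma builds ranks from independent noisy equations. Let $1+\varphi$ be a copula density with $|\varphi|\le\varepsilon\le1/8$. Let $O^1,\dots,O^d$ be independent copies of $O$, and write $O_{\mathbf i}=(O^1_{i_1},\dots,O^d_{i_d})$.

An *equation* is a pair $(\mathbf i,y)$ with $\mathbf i$ uniform on $[n]^d$ and $y=\pm1$. Equations are independent given the $O^r$. They are *null* if $y$ is fair, and *planted* if $y$ has conditional mean $4\varphi(O_{\mathbf i})$. Put $M_0=2^{d+2}n$.

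**Lemma A.1.** *There is a randomized polynomial-time map $\mathcal R$, not depending on $\varphi$, from $M_0$ equations to a rank array. For null equations its output is uniform. For planted equations its output is within $C\varepsilon+2e^{-n/8}$, in total variation, of the ranks of $n$ draws from $1+\varphi$.*

*Proof.* Draw $s\sim\mathrm{Bin}(n,1/4)$ and scan the equations. Keep $\mathbf i$ if $y=1$ and $\mathbf i$ differs in every coordinate from each tuple already kept. Stop after keeping $s$ tuples, or when the equations run out. Use the kept tuples as the first rows, complete each column with its unused ranks in uniform order, and shuffle the rows.

For null equations, the output law is invariant under relabelling $[n]$ in each column separately. It is therefore uniform.

For planted equations, $\mathbb P(s>n/2)\le e^{-n/8}$. While at most $n/2$ tuples have been kept, each equation is kept with probability at least $2^{-d-2}$. So for $s\le n/2$ the equations run out with probability at most $e^{-n/8}$. We may thus fix $s\le n/2$ and assume an unlimited supply.

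Let $z_t=O_{\text{row }t}$, before shuffling. The density of $(z_1,\dots,z_n)$ is
$$\prod_{t\le s}\frac{1+4\varphi(z_t)}{1+V_t},\qquad V_t=\frac4{(n-t+1)^d}\sum_{t\le t_1,\dots,t_d\le n}\varphi(z^1_{t_1},\dots,z^d_{t_d}).$$
Let $\mu_s$ have density $\prod_{t\le s}(1+4\varphi(z_t))$. Mixing $\mu_s$ over the binomial $s$ and shuffling gives exactly $n$ draws from $1+\varphi$.

Under $\mu_s$ the rows are independent and have uniform marginals. Expand $V_t^2$ as a sum over $2d$ row indices. A term with at least $2d-1$ distinct indices has mean zero, because $\varphi$ integrates to zero over any $d-1$ coordinates. Hence $\mathbb E_{\mu_s}V_t^2\le C\varepsilon^2/n^2$. Since $1-1/x\le\log x$, the total variation distance to $\mu_s$ is
$$\mathbb E_{\mu_s}\Big(1-\prod_{t\le s}(1+V_t)^{-1}\Big)_+\le\sum_{t\le s}\mathbb E_{\mu_s}|V_t|\le C\varepsilon.\qquad∎$$

The second lemma is an analogue for order statistics of an estimate of Davie (2007) for Brownian motion. The use of time reversal follows Shaposhnikov (2016).

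**Lemma A.2.** *Let $v:[0,1]\to[-1,1]$ satisfy $|\int_a^bv|\le h$ for all $a<b$, and let $|b_i|\le1$. For all $x>0$,*
$$\mathbb P\Big(\Big|\sum_{i=1}^nb_iv(O_i)\Big|>(1+nh)x\Big)\le Ce^{-cx^2/n}.$$

*Proof.* We may assume $x\le n$. By reflection it suffices to treat the first $s=\lceil n/2\rceil$ terms. The density of $(nO_i)_{i\le s}$ relative to $(T_i)_{i\le s}$ is
$$\frac{n!}{(n-s)!\,n^s}(1-t_s/n)^{n-s}e^{t_s}\,1\{t_s\le n\}.$$
It is largest at $t_s=s$, where Stirling's formula bounds it by an absolute constant. So we may replace $O_i$ by $T_i/n$, setting $v=0$ beyond $1$.

Put $g_i(t)=b_iv(t/n)1\{t\le2i\}$ and $G_i(t)=-\int_t^\infty g_i$. Both vanish for $t>2i$, and $|G_i|\le nh$. With both functions evaluated at $T_i$,
$$g_i=\{E_ig_i-(E_i-1)G_i\}+(E_i-T_i/i)(G_i-g_i)+(T_i/i-1)(G_i-g_i).$$

The first term is a martingale difference, because the derivative of $e\mapsto e\,G_i(T_{i-1}+e)\exp(-e)$ integrates to zero over $(0,\infty)$. It is bounded by $(1+nh)(1+E_i)$.

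The second term is a reverse martingale difference for $\mathcal G_i=\sigma(T_i,T_{i+1},\dots)$. It vanishes if $i=1$ or $T_i>2i$. Otherwise it is bounded by $(1+nh)(2+E_i)$. Given $\mathcal G_i$, the ratio $E_i/T_i$ is $\mathrm{Beta}(1,i-1)$, so in this case $\mathbb P(E_i>y\mid\mathcal G_i)\le e^{-y/4}$.

Bernstein's inequality for martingales with conditionally sub-exponential increments gives the claimed tail for both sums when $x\le n$.

The third term and the truncation error $b_iv(T_i/n)-g_i(T_i)$ are each bounded by $(1+nh)\min\{1,|T_i/i-1|\}$. The minimum has sub-Gaussian norm at most $C/\sqrt i$, and these norms sum to at most $C\sqrt n$. ∎

### A.3. Proof of Theorem 2.1(b) and (c)

**Step 1: Rank tests.** Let $\varphi=\varepsilon\prod_rv_r(u_r)$ with $|v_r|\le1$. Suppose that two factors, say $v_1$ and $v_2$, have mean zero and satisfy the hypothesis of Lemma A.2. Let $\tilde O^r$ be independent copies of the $O^r$, and put
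$$\rho_r=\frac1n\sum_iv_r(O^r_i)v_r(\tilde O_i^r).$$
The chi-square divergence of $M_0$ planted equations from null equations satisfies
$$1+\chi^2=\mathbb E\Big(1+16\varepsilon^2\prod_r\rho_r\Big)^{M_0}\le\mathbb E\exp\{8M_0\varepsilon^2(\rho_1^2+\rho_2^2)\}.$$
By Lemma A.2, the independent variables $\rho_1,\rho_2$ have sub-Gaussian norm at most $C(1+nh)/\sqrt n$. Thus $\chi^2\le C\varepsilon^2(1+nh)^2$ when $\varepsilon(1+nh)$ is small. Lemma A.1 now gives
$$\mathrm{TV}(\text{ranks under }1+\varphi,\ \text{uniform})\le C\varepsilon(1+nh)+2e^{-n/8}.\tag{3}$$
When $\varepsilon(1+nh)$ is not small, (3) is trivial.

A factor of depth $K$ integrates to zero over each dyadic interval of length $2/m$, so we may take $h=2/m$. Let $n=\lfloor cm/\varepsilon\rfloor$, and choose first $c$ and then $\varepsilon_0$ small. The bound (3) is then at most $1/4$.

**Step 2: All tests.** We use Ramsey's theorem as in Diakonikolas et al. (2015). Let $G$ be a multiple of $m$. Given integers $s^r_0<\dots<s^r_{G-1}$, transform coordinate $r$ by the increasing map
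$$u\mapsto s^r_{\lfloor Gu\rfloor}+(Gu-\lfloor Gu\rfloor).$$
The new marginals are continuous. Under both the uniform copula and $1+\varepsilon w$, the fractional parts are i.i.d. uniform and independent of the integer parts. Average the given test over the fractional parts.

A set of $nd$ integers and a rank array determine an input: assign the $n$ smallest integers to coordinate $1$, the next $n$ to coordinate $2$, and so on. Colour each set by the averaged test's values on all rank arrays, rounded to accuracy $\zeta$. Ramsey's theorem gives $dG$ integers whose $nd$-subsets all have the same colour. Use them, in order, as the $s^r_j$.

Integer parts tie with probability at most $dn^2/G$. Without ties, the averaged test is within $\zeta$ of a rank test. Its power therefore exceeds its level by at most $1/4+2\zeta+2dn^2/G$, which is below $1/2$ for suitable $\zeta$ and $G$. So no test detects $1+\varepsilon w$ from $cm/\varepsilon$ or fewer observations.

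**Step 3: The remaining terms.** Mix $1+\varepsilon w$ uniformly over $k$ distinct interactions. By orthonormality, the $n$-sample mixture has $\chi^2=\{(1+\varepsilon^2)^n-1\}/k$ from the uniform law. Detection requires $\chi^2\ge1$, hence $n\varepsilon^2\ge\log(1+k)$, even with known marginals. Take $k=1$ for (b), and $k=4^{K-1}$ cross interactions for (c).

The upper bounds follow from Appendix A.1. With known marginals, use $\psi=w$, Hoeffding's inequality and a union bound. ∎

### A.4. Proof of Theorem 2.2

**Step 1: Level.** Under $H_0$, exchanging $Y_t$ and $Y_t'$ changes the sign of $D_t$ and preserves the law. Given the pilot and the $D_t$ up to signs, $\mathbb EQ^2=2\sum_{s\ne t}k_{st}^2$. Markov's inequality gives level $\alpha$.

**Step 2: Signal.** The assumption implies $n\ge Cm$, so $\ell\ge1$. Each coordinate is divided into $B=\lfloor n/\ell\rfloor+1\le C(1+m^2/n)$ blocks, and block $b$ starts at $O_{b\ell}$. Given the pilot,
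$$\mu=\mathbb ED_t=\varepsilon\,v_1\otimes\dots\otimes v_d,\qquad v_{r,b}=\int_{\text{block }b}A_K(u)e^{\mathrm i\pi m(u+S(u)/n)}\,du.$$
Since $A_K(u)\sin(\pi mu)=|\sin(\pi mu)|$,
$$\sum_b|v_{r,b}|\ge\frac2\pi-\frac{\pi m}n\sum_b\int_{\text{block }b}|S(u)-S(O_{b\ell})|\,du.$$
On $[O_i,O_{i+1})$ the integrand is at most
$$|i-b\ell-n(O_i-O_{b\ell})|+n(O_{i+1}-O_i).$$
Beta moments bound the $L^2$ norm of this quantity by $C\sqrt\ell$, and that of each spacing by $C/n$. By Cauchy–Schwarz, the sum of the integrals has mean at most $C\sqrt\ell$.

For small $c_1$, with probability at least $0.95$, we thus have $\sum_b|v_{r,b}|\ge1/2$ for every $r$. Then $\|\mu\|^2\ge\varepsilon^2(4B)^{-d}$.

**Step 3: Noise.** Let $\sigma^2=\mathbb E(k_{12}^2\mid\text{pilot})$. We have $|k_{12}|\le4$. Also, $k_{12}=0$ unless a point entering $D_1$ and a point entering $D_2$ share a block in every coordinate. In each coordinate, the squared block lengths have expected sum at most $8/B$. Hence $\sigma^2\le CB^{-d}$ with probability at least $0.95$.

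View $D_t$ as a real vector. Its second-moment matrix has Frobenius norm $\sigma$, so $\mathbb E\langle D_t,\mu\rangle^2\le\sigma\|\mu\|^2$. Given the pilot,
$$\mathbb EQ=n(n-1)\|\mu\|^2,\qquad\operatorname{Var}Q\le2n^2\sigma^2+4n^3\sigma\|\mu\|^2,\qquad\mathbb E\sum_{s\ne t}k_{st}^2\le n^2\sigma^2.$$
By Chebyshev's and Markov's inequalities, the test rejects with probability at least $0.9$ once $n\|\mu\|^2\ge C\sigma$. This holds if $n\varepsilon^2\ge CB^{d/2}$, which the assumption implies. ∎

### A.5. Proof of Theorem 2.3

Put $\lambda=n/m$, $\ell=\lceil6\lambda^2\log n\rceil$, $B=\lceil n/\ell\rceil$ and $N=d(B+1)$. For large $K$ we have $\ell\le n$, so $N\asymp m^2/(n\log n)$.

We first write the digits $A_K(O_i)$ as known signs times hidden independent signs. The idea resembles the embedding of Ising variables in Wolff (1989).

**Step 1: Independent blocks.** Let $\mathcal E$ be the event that no $O_i$ is within $n^{-3}$ of a multiple of $1/m$. Then $\mathbb P(\mathcal E^c)\le2/n$. The event $|T_{n+1}/n-1|\le n^{-3}$ is independent of $O$ and has probability at least $cn^{-5/2}$. On both events, $A_K(O_i)=A_K(T_i/n)$ for all $i\le n$. Hence every sign vector $a$ satisfies
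$$\mathbb P\{(A_K(O_i))_i=a,\ \mathcal E\}\le Cn^{5/2}\,\mathbb P\{(A_K(T_i/n))_i=a\}.$$

Group $E_1,\dots,E_{B\ell}$ into $B$ consecutive blocks. Modulo $2\lambda$, a block sum has Fourier coefficients of modulus $(1+\pi^2j^2/\lambda^2)^{-\ell/2}$. Since $1\le\lambda\le n$,
$$2\sum_{j\ge1}(1+\pi^2j^2/\lambda^2)^{-\ell/2}\le\frac{\lambda^2}3e^{-(\ell/2-1)/\lambda^2}\le\frac1n.$$
So its density is within a factor $1\pm1/n$ of uniform. Reweight each block to make this residue exactly uniform, keeping the conditional law given the residue. The original law is at most $(1+1/n)^B\le e$ times the reweighted law.

**Step 2: Hidden signs.** Under the reweighted law, the residue of block $b$ is $\varrho_b+\lambda y_b$. Here $\varrho_b$ is uniform on $[0,\lambda)$ and $y_b$ is an independent fair bit.

Without looking at the bits, draw all the $\varrho_b$. For each $b$ and each $y\in\{0,1\}$, draw a block $E^{b,y}$ conditionally on the residue $\varrho_b+\lambda y$. Selecting the blocks $E^{b,y_b}$ reproduces the reweighted law. If $i$ is the $k$th index of block $b$, put
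$$s_i^y=A_K\big((\varrho_1+\dots+\varrho_{b-1}+E_1^{b,y}+\dots+E_k^{b,y})/n\big).$$

Let $x_0$ be a fair sign and $x_b=x_0(-1)^{y_1+\dots+y_b}$. Then $x_0,\dots,x_B$ are independent fair signs. A shift of $t$ by $\lambda$ flips $A_K(t/n)$. So on $\{x_0=1\}$,
$$A_K(T_i/n)=x_{b-1}s_i^{y_b}=s_i^0\,x_{\beta(i)},\qquad\beta(i)=\begin{cases}b-1,&s_i^0=s_i^1,\\ b,&s_i^0\ne s_i^1.\end{cases}$$

The pair $(s^0,\beta)$ is independent of $x$, and each fibre of $\beta$ has at most $2\ell$ elements. Sampling it requires only uniform variables, gamma weights on an arithmetic progression, and Dirichlet vectors. This takes polynomial time up to an exponentially small error, which does not affect what follows.

Let $\nu$ be the law of $(s_i^0x_{\beta(i)})_{i\le n}$. We have shown that
$$\mathbb P\{(A_K(O_i))_i=a,\ \mathcal E\}\le Cn^{5/2}\nu(a).\tag{4}$$

**Step 3: Converting XOR equations.** Split the $N$ variables into $d$ groups, each indexed by $\{0,\dots,B\}$. A *trial* consists of $d$ independent copies $(s^{0,r},\beta^r)$ of the pair above and a uniform vector $\tilde x\in\{\pm1\}^N$.

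Given a trial, process each XOR equation as follows.

1. Discard it unless it has one variable $j_r$ in each group.
2. For each $r$, draw a uniform position in $[2\ell]$, and let $i_r$ be the element of $(\beta^r)^{-1}(j_r)$ in that position. Discard the equation if there is no such element.
3. Output $(\mathbf i,\ y\prod_rs^{0,r}_{i_r}\tilde x^r_{j_r})$.

Since $n/(2\ell(B+1))\ge1/6$, an equation survives with probability at least $c$. The surviving $\mathbf i$ are independent and uniform on $[n]^d$. Under the XOR null their labels are fair. Under the alternative with secret $x$, their labels have mean
$$4\varepsilon\prod_ra^r_{i_r},\qquad a^r_i=s^{0,r}_i\,(x\tilde x)^r_{\beta^r(i)}.$$
Given $x$, independent trials produce independent arrays $a$ with law $\nu^{\otimes d}$.

A batch of $Cn$ XOR equations yields $M_0$ survivors with probability $1-o(1)$. Apply $\mathcal R$ to them and run the rank test. If too few survive, record an acceptance.

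**Step 4: Amplification.** Let $\Pi(a)$ be the probability that the test rejects the output of $\mathcal R$ when the labels have means $4\varepsilon\prod_ra^r_{i_r}$. For $a^r_i=A_K(O^r_i)$, Lemma A.1 gives
$$\mathbb E\,\Pi(a)\ge3/4-C\varepsilon-o(1)\ge0.7.$$
Hence $\Pi(a)\ge0.6$ with probability at least $1/4$. Applying (4) in each coordinate, a trial has $\Pi(a)\ge0.6$ with probability at least $n^{-3d}$, for large $n$.

Draw $n^{3d+1}$ trials, and run each on the same $k=\lceil C\log n\rceil$ independent batches. Declare the alternative if some trial rejects on at least half of the batches.

Under the XOR null, the rank arrays are uniform, so each batch rejects with probability at most $1/4$. The error probability is at most $n^{3d+1}e^{-k/8}=o(1)$.

Under the alternative, some trial has $\Pi(a)\ge0.6$ with probability $1-o(1)$. Given the secret and the trials, the batches are independent. That trial therefore rejects on a majority of them with probability $1-o(1)$.

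The algorithm uses $Cn\log n$ equations. Its running time is polynomial in $n$, and hence in $N$. ∎

### A.6. Proof of Theorem 2.4

**Step 1: Reduction to one coordinate.** The sample is equivalent to its rank array $R$ together with its order statistics $O^1,\dots,O^d$. These are independent when $f=1$, and the law of each $O^r$ does not depend on $f$. Let $V^r=(V^r_1,\dots,V^r_n)$ list the other coordinates of the observations, sorted by coordinate $r$. The chain rule gives
$$\Delta_n=\sum_rI(O^r;R,O^1,\dots,O^{r-1})\le\sum_rI(O^r;V^r).$$
The inequality holds because $R$ and the other order statistics are functions of $V^r$ and column $r$ of $R$, and that column is independent of $(O^r,V^r)$. The identity also shows $\Delta_n\ge0$.

Drop the index $r$. Given $O$, the $V_i$ are independent with densities $f(O_i,\cdot)$. Let $j(u)$ be the Fisher information of this family, so that $\int j=J$.

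**Step 2: The bound $J/4$.** For a standard Gaussian vector, Gross (1975) gives
$$\mathbb E[F\log F]-\mathbb EF\log\mathbb EF\le\tfrac12\mathbb E[|\nabla F|^2/F].$$
Write each $E_k$ as half the squared norm of a standard Gaussian in $\mathbb R^2$. For $F=F(O)$, the formula $\partial O_i/\partial E_k=(1\{k\le i\}-O_i)/T_{n+1}$ gives
$$\tfrac12|\nabla F|^2=\frac1{T_{n+1}}\sum_{i,i'}(O_i\wedge O_{i'}-O_iO_{i'})\,\partial_iF\,\partial_{i'}F.$$
Take $F=\prod_if(O_i,v_i)$ and integrate over $v$. The cross terms vanish because scores are centred, and $\mathbb E\,T_{n+1}^{-1}=1/n$. Therefore
$$I(O;V)\le\int_0^1u(1-u)j(u)\,du\le J/4.\tag{5}$$
By rescaling, the bound for uniform points on an interval $\Gamma$ is $\frac14|\Gamma|\int_\Gamma j$.

**Step 3: Conditioning on checkpoints.** Assume $J>1$, since otherwise (5) suffices. Put $\ell=\lceil(n+1)/\sqrt J\rceil$. Choose $0=i_0<\dots<i_{B+1}=n+1$ with gaps in $[\ell,2\ell]$, all equal to $1$ if $\ell=1$. Then $B\le\sqrt J$ and $B\ell\le n$. Let $\Theta_b=O_{i_b}$.

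Given $\Theta$, the blocks between checkpoints are independent and contain uniform points. The block covering a fixed $u$ has expected length at most $4\ell/(n+1)$. If $\ell\ge2$, applying (5) in each block gives
$$I(O;V\mid\Theta)\le\frac{\ell J}{n+1}\le2\sqrt J.$$
If $\ell=1$, this conditional information is zero.

**Step 4: Information about the checkpoints.** We argue as for entropic Cramér–Rao inequalities (see Aras et al., 2019). Let $\mathcal H$ denote differential entropy. Each increment of $\Theta$ has variance at most $2\ell/n^2$, so
$$\mathcal H(\Theta)\le B\log(C\sqrt\ell/n).$$

Let $\Xi$ record the relative positions of the points within blocks. It is independent of $\Theta$. Let $\nu_b$ be the density of $\Theta_b$ given $\Xi$, $V$ and the other checkpoints. It is supported on an interval of length $\gamma_b=\Theta_{b+1}-\Theta_{b-1}$. We have
$$\sup\nu_b\le\gamma_b^{-1}+\int|\nu_b'|,\qquad\mathbb E\gamma_b^{-1}\le n/\ell,\qquad\mathbb E\int|\nu_b'|=\mathbb E|(\log\nu_b)'(\Theta_b)|.$$

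The score $(\log\nu_b)'$ has two parts. The first is the score of a rescaled beta density with parameters in $[\ell,2\ell]$. Given the other checkpoints, its absolute mean is at most twice the maximum of that density, hence at most $C\sqrt\ell/\gamma_b$.

The second is a sum of the scores of the $V_i$, $i_{b-1}<i<i_{b+1}$, with coefficients in $[0,1]$. Given $O$, these scores are independent and centred. Its second moment is therefore at most
$$F_b=\sum_{i_{b-1}<i<i_{b+1}}\mathbb Ej(O_i),\qquad\text{where}\quad\sum_bF_b\le2nJ.$$

Conditioning reduces entropy, so Jensen's inequality gives
$$\mathcal H(\Theta\mid V)\ge-\sum_b\log\mathbb E\sup\nu_b\ge-\sum_b\log\big(Cn/\sqrt\ell+\sqrt{F_b}\big).$$
Hence
$$I(\Theta;V)\le\sum_b\log\Big(C+\frac{C\sqrt{\ell F_b}}n\Big)\le CB+\frac Cn\sqrt{2B\ell nJ}\le C\sqrt J.$$
Adding the bound of Step 3 proves (a).

**Step 5: Testing.** Let $L$ and $L_R$ be the likelihood ratios of the sample and of its ranks against independence. Under $f$, we have $\mathbb EL^{-1/2}\le e^{-nH^2/2}$, so
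$$\mathbb P(\log L\le nH^2/2)\le e^{-nH^2/4}.\tag{6}$$
Since $\mathbb E(L_R/L)=1$, the negative part of $\log(L/L_R)$ has mean at most $1$. Its positive part thus has mean at most $\Delta_n+1$.

If $nH^2\ge C(1+\Delta_n)$, then (6) and Markov's inequality give $L_R\ge4$ with probability at least $3/4$. Under $H_0$ this event has probability at most $1/4$. With (a), this proves (b).

**Step 6: Sharpness.** Take $f=1+\varepsilon\sin(2\pi mu_1)\sin(2\pi mu_2)$, with $\varepsilon$ small and fixed and $m\to\infty$. Then $\sqrt{J_r}\asymp\varepsilon m$ and $H^2\asymp\varepsilon^2$.

At $n=\lfloor cm/\varepsilon\rfloor$, the bound (3) with $h=1/m$ is at most $1/4$. So detection requires order $\sqrt{J_r}/H^2$ observations.

The same total variation equals $\mathbb E(1-1/L_R)_+$, so $L_R\le2$ with probability at least $1/2$. Together with (6), for large $m$,
$$\Delta_n\ge\tfrac14\big(nH^2/2-\log2\big)-1\ge c\,\varepsilon m.$$
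This proves (c). ∎
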